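# How Non-Monotone Must an Omnipredictor Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Isotonic regression finds one monotone post-processing that is optimal among monotone post-processings for every proper loss. Gopalan, Stavropoulos, Talwar and Tankala give an omnipredictor with error $\varepsilon$ for the larger class $\mathcal M_r$ of post-processings whose superlevel sets are unions of $r$ intervals. Their omnipredictor may use order $r/\varepsilon$ intervals. We ask how far outside a class its omnipredictors have to lie.

- **A tight trade-off.** The smallest $s$ for which $\mathcal M_s$ always contains an omnipredictor for $\mathcal M_r$ with error $\varepsilon$ is $\Theta(r\log(1/\varepsilon))$. For small $\varepsilon$, it lies between $0.4\,r\ln(1/\varepsilon)$ and $(2r+1)\ln(16/\varepsilon)$.
- **An efficient algorithm.** A deterministic post-processing attaining the upper bound can be learned from $O(r/\varepsilon^2)$ samples in nearly linear time.
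- **General classes.** A valid class that contains its own omnipredictors either consists of nondecreasing functions or has thresholds of infinite VC dimension. However, every valid class has omnipredictors in a class whose threshold VC dimension is larger by only a factor $\mathrm{polylog}(1/\varepsilon)$.

## 1 Introduction

Let $J$ be the joint distribution of a prediction $p\in[0,1]$ and a label $y\in\{0,1\}$. Recalibration replaces $p$ by $\hat\kappa(p)$. An *omnipredictor* [GKR+22] for a class $\mathcal K$ of post-processings is a single $\hat\kappa$ that is nearly as good as the best member of $\mathcal K$ under every bounded proper loss.

A structured class $\mathcal K$ describes simple decision rules. An agent who thresholds a function in $\mathcal M_r$ acts exactly when $p$ falls in one of $r$ ranges. An omnipredictor matches the loss of these rules, but its definition says nothing about how complicated its own rules are.

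### 1.1 Proper Omniprediction From Order

An omnipredictor is *proper* if it belongs to $\mathcal K$. The Pool Adjacent Violators algorithm (PAV) gives a proper omnipredictor for the nondecreasing functions $\mathcal M_+$ [GSTT25]. Jordan, Mühlemann and Ziegel [JMZ19] prove such simultaneous optimality for general partial orders and show by example that it fails for unimodal regression. The authors of [GSTT25] remark that they know of only two natural classes with proper omnipredictors: $\mathcal M_+$ and the class of all functions.

A related representation question has been studied for single-index models and matching losses [HTY25, BHH+26]. There, one monotone single-index model turns out to suffice.

### 1.2 Improper Omniprediction From Binning and Ensembling

For $\mathcal M_r$, uniform-mass binning learns an omnipredictor in $\mathcal M_{O(r/\varepsilon)}$ from $O(r^2/\varepsilon^4)$ samples [GSTT25, Theorem 7.9]. General methods reduce the sample size to $\tilde O(r/\varepsilon^2)$, with randomized [OKK25] or deterministic [GT25, NR26] output. They are not designed to control the shape of that output. For example, Gibbs and Tibshirani [GT25] fit a classifier for each of $\mathrm{poly}(1/\varepsilon)$ cost ratios and merge them, so one threshold of the result may depend on all of these classifiers.

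**Our work:** We study three questions.

1. How many intervals does an omnipredictor for $\mathcal M_r$ need?
2. Which classes have proper omnipredictors?
3. How much must a general class be enlarged to contain its omnipredictors?

The common difficulty is that the superlevel sets of a function are nested, while the best rules for different agents need not be. We show that for $\mathcal M_r$, nesting them costs a logarithmic factor, and that this cost is unavoidable.

## 2 Overview of Our Results

### 2.1 Definitions

We use the framework of [GSTT25]. All functions are Borel. The class $\mathcal L^*$ consists of the proper losses with $|\ell(p,1)-\ell(p,0)|\le1$ for all $p$. Write $[x]_a^b$ for the projection of $x$ onto $[a,b]$.

A class $\mathcal K$ of functions $[0,1]\to[0,1]$ is *valid* if it contains the identity and, with each $\kappa$, every translate $p\mapsto[\kappa([p+a]_0^1)+b]_0^1$. We regard its thresholds as sets:
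$$\mathsf{thr}(\mathcal K)=\big\{\{\kappa\ge 1/2\}:\kappa\in\mathcal K\big\}.$$
The valid class $\mathcal M_r$ consists of the functions whose superlevel sets are all unions of at most $r$ intervals. Its thresholds have VC dimension $2r$.

**Definition 2.1 (Omniprediction).** A function $\hat\kappa$ is an *$(\varepsilon,\mathcal K)$-omnipredictor* for $J$ if
$$\mathbb E[\ell(\hat\kappa(p),y)]\le\mathbb E[\ell(\kappa(p),y)]+\varepsilon\qquad\text{for all }\ell\in\mathcal L^*,\ \kappa\in\mathcal K.$$
A class $\mathcal K'$ is *$\varepsilon$-sufficient* for $\mathcal K$ if it contains such a function for every $J$.

### 2.2 Generalized Monotone Post-Processings

Our main result replaces the factor $1/\varepsilon$ in the number of intervals by its logarithm.

**Theorem 2.2 (Upper Bound).** Let $r\ge1$ and $\varepsilon,\delta\in(0,1)$. There is a deterministic algorithm that takes $n=O((r+\log(1/\delta))/\varepsilon^2)$ samples, runs in time $O(n\log n)$, and returns $\hat\kappa\in\mathcal M_s$ with
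$$s\le(2r+1)\ln(16/\varepsilon).$$
With probability at least $1-\delta$, $\hat\kappa$ is an $(\varepsilon,\mathcal M_r)$-omnipredictor.

This sample size is already necessary for agnostically learning unions of $r$ intervals under the zero-one loss. The number of intervals is also optimal, and the logarithm cannot be avoided by using a different output class.

**Theorem 2.3 (Lower Bound).** There is an absolute constant $\varepsilon_0>0$ such that for all $r\ge1$ and $0<\varepsilon\le\varepsilon_0$:

1. If $\mathcal M_s$ is $\varepsilon$-sufficient for $\mathcal M_r$, then $s\ge0.4\,r\ln(1/\varepsilon)$.
2. If any class $\mathcal K'$ is $\varepsilon$-sufficient for $\mathcal M_r$, then $\mathsf{VCdim}(\mathsf{thr}(\mathcal K'))=\Omega(r\log(1/\varepsilon))$.

**Corollary 2.4 (Trade-Off).** For all $s\ge r\ge1$, the infimum of those $\varepsilon$ for which $\mathcal M_s$ is $\varepsilon$-sufficient for $\mathcal M_r$ is $2^{-\Theta(s/r)}$.

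Thus no fixed $s$ gives zero error, even against unimodal post-processings. On a finite sample, however, the exact guarantee of PAV does extend.

**Corollary 2.5 (Exact Empirical Omniprediction).** The uniform distribution on any $n\ge2$ examples has a $(0,\mathcal M_r)$-omnipredictor in $\mathcal M_s$ with $s\le(2r+1)\ln(16n^2)$.

**Proof Sketch.** To prove Theorem 2.2, we start from the empirical label frequencies and repeatedly flatten the cheapest peak or valley by one step. These moves form a tree. Restoring a consistent subset of them gives a function, and each restored move affects just one threshold. At that threshold, it adds at most one interval and a known amount of utility.

Each agent would like its own $r$ most valuable moves to be restored. It is nearly as well served by a substitute collection whose values grow geometrically with ratio $1+1/r$. We express this through a rank function that is at most $O(r\log(1/\varepsilon))$, and we prune the tree while preserving the rank at every threshold. Every surviving excursion above or below a threshold then accounts for one unit of rank.

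At a single threshold, flattening is the known greedy method for maximum-scoring segment sets [Csu04]. Across thresholds, it is a discrete form of the fused lasso path, whose merging property appears in [FHHT07]. The geometric scale is in the spirit of doubling arguments in incremental optimization [CKNY08]. The pruning step and its analysis are the new ingredients.

### 2.3 General Valid Classes

The two examples noted in [GSTT25] are the only possibilities, as far as thresholds on finite sets are concerned.

**Theorem 2.6 (Dichotomy).** Suppose that a valid class $\mathcal K$ is $\varepsilon$-sufficient for itself for every $\varepsilon>0$. Then either $\mathcal K\subseteq\mathcal M_+$, or $\mathsf{thr}(\mathcal K)$ shatters every finite subset of $[0,1]$.

In the second case, calibration decision loss relative to $\mathcal K$ cannot be audited from finitely many samples [GSTT25, Theorem 4.1]. So every tractable valid class not contained in $\mathcal M_+$ requires improper omnipredictors. A small enlargement always suffices.

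**Theorem 2.7 (Polylogarithmic Enlargement).** Let $\mathcal K$ be valid with $\mathsf{VCdim}(\mathsf{thr}(\mathcal K))=d$, and let $\varepsilon\in(0,1)$. There is a valid class $\mathcal K'\supseteq\mathcal K$ that is $\varepsilon$-sufficient for $\mathcal K$ and satisfies
$$\mathsf{VCdim}(\mathsf{thr}(\mathcal K'))=O\big((d+q)\,q\log q\big),\qquad q=O(\log^3(2/\varepsilon)).$$

### Summary

Omniprediction increases threshold complexity by a logarithmic factor for $\mathcal M_r$, and by at most a polylogarithmic factor for every valid class. We do not determine the leading constant for $\mathcal M_r$, or whether Theorem 2.7 holds with $O(d\log(1/\varepsilon))$.

## 3 Preliminaries

The *gain* of a set $A\subseteq[0,1]$ at $v\in[0,1]$ is
$$G_v(A)=\mathbb E\big[(y-v)\mathbf 1[p\in A]\big].$$
It is additive in $A$, nonincreasing in $v$, and at most $1$ in absolute value.

**Lemma 3.1 (Gains).** For valid $\mathcal K$, a function $\hat\kappa$ is an $(\varepsilon,\mathcal K)$-omnipredictor if and only if
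$$G_v(\{\hat\kappa\ge v\})\ge G_v(A)-\varepsilon/2\qquad\text{for all }v\in(0,1],\ A\in\mathsf{thr}(\mathcal K).$$

*Proof.* Let $\ell_v^\pm(p,y)=-\mathrm{sign}_\pm(p-v)(y-v)\in\mathcal L^*$, where the subscript gives the sign of zero. Every loss in $\mathcal L^*$ is a uniform limit of convex combinations of these losses and constants ([GSTT25, Lemma 3.5], following [KLST23]). For $v<1$, the loss $\ell_v^-$ is the pointwise limit of $\ell_w^+$ as $w\downarrow v$. The losses $\ell_0^+$ and $\ell_1^-$ do not depend on $p$. By bounded convergence, it suffices to consider $\ell_v^+$ with $v\in(0,1]$.

For these losses,
$$\mathbb E[\ell_v^+(\kappa(p),y)]=\mathbb E[y-v]-2G_v(\{\kappa\ge v\}).$$
By translation invariance, the sets $\{\kappa\ge v\}$ with $\kappa\in\mathcal K$ are exactly the members of $\mathsf{thr}(\mathcal K)$. ∎

Given $m\in\mathbb N$, we call $i\in[m]$ a *level*. We put $v_i=(i-\frac12)/m$ and abbreviate $G_{v_i}$ to $G_i$.

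**Lemma 3.2 (Discretization).** Let $\mathcal K$ be valid. Suppose that $T_1\supseteq\dots\supseteq T_m$ satisfy $G_i(T_i)\ge G_i(A)-\Delta$ for all $i$ and all $A\in\mathsf{thr}(\mathcal K)$. Then $\hat\kappa=\frac1m\sum_i\mathbf 1_{T_i}$ is a $(2\Delta+1/m,\mathcal K)$-omnipredictor.

*Proof.* For $v\in(\frac{i-1}m,\frac im]$ we have $\{\hat\kappa\ge v\}=T_i$ and $|v-v_i|\le\frac1{2m}$. The difference $G_v(A)-G_v(T_i)$ is $1$-Lipschitz in $v$. Apply Lemma 3.1. ∎

## 4 Flatten-and-Prune Is an Omnipredictor

In this section we prove Theorem 2.2. Set
$$\lambda=\frac{\varepsilon}{15r},\qquad m=\lceil15/\varepsilon\rceil,\qquad M=\Big(r+\frac12\Big)\ln\frac{16}\varepsilon,$$
and write $\hat G$ for gains on the sample.

### 4.1 Flattening

Scan the distinct sample predictions in increasing order. Close the current nonempty bin whenever the next value would raise its empirical mass above $\lambda$, and extend the bins to intervals partitioning $[0,1]$. Each bin has positive mass, and either has mass at most $\lambda$ or contains just one distinct sample prediction. Two consecutive bins together have mass above $\lambda$, so there are $b=O(r/\varepsilon)$ bins.

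Number the bins $1,\dots,b$ and let $g_i(x)=\hat G_i(\text{bin }x)$. This is strictly decreasing in $i$, and $\sum_{x=1}^b|g_i(x)|\le1$. Add two *sentinels* $0$ and $b+1$ with $g_i=-3$, and extend $g_i$ additively to sets. A *run* is a nonempty set of consecutive integers. Let $c(A)$ be the number of maximal runs of $A$.

We maintain sets $T_i$, initially $T_i=\{x:g_i(x)\ge0\}$, and the height function $h=\sum_i\mathbf 1_{T_i}$. The initial sets are nested. A *plateau* is a maximal run on which $h$ is constant.

A *block* at level $i$ is a maximal run of $T_i$, with sign $\sigma=+1$, or of its complement in $\{0,\dots,b+1\}$, with sign $\sigma=-1$. For a run $P$ inside such a block, put $\mathrm{val}(P)=\sigma g_i(P)$. The *cost* of a block is its value.

> **Flatten.** While some $T_i$ is nonempty, choose a block of minimum cost over all levels. If its level is $i$, flip its membership in $T_i$. Record this as a *move*.

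Let $F_i$ be the set of moves at level $i$. Let $V_i$ be the sum of the $r$ largest costs in $F_i$, or of all of them if there are fewer than $r$.

**Lemma 4.1 (Flattening).**

1. A move at level $i$ lowers $c(T_i)$ by one. The costs of successive moves are nonnegative and nondecreasing.
2. Every flipped block is a plateau, and the sets $T_i$ remain nested.
3. The costs in $F_i$ sum to at most $1$. Every $A\subseteq[b]$ with $c(A)\le r$ satisfies $g_i(A)\le V_i$.

*Proof.* Blocks containing a sentinel cost at least $2$, and all other blocks cost at most $1$. So a flipped block contains no sentinel and merges with two neighboring blocks. This lowers $c(T_i)$ by one.

For a run $P$ inside a block, let $e(P)\in\{0,1,2\}$ count the ends of the block, left and right, that $P$ reaches. Let $\theta$ be the cost of the latest move, initially $0$. We claim that at every level,
$$\mathrm{val}(P)\ge\theta\,(e(P)-1).\tag{4.1}$$
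This holds initially. Suppose that the next move flips $B$ at cost $\theta'$. The case $e=2$ gives $\theta'\ge\theta$. Since $B$ is cheapest, (4.1) also holds with $\theta'$ just before the move.

Consider a run $P$ in the merged block. If $P$ misses $B$, its value is unchanged and $e(P)$ does not increase. Suppose instead that $P$ meets $B$. The old value of $P\cap B$ was at most $\theta'$, because the rest of $B$ consists of a prefix and a suffix of nonnegative value. So its new value is at least $-\theta'$. The intersection of $P$ with either neighbor contributes at least $0$, and at least $\theta'$ if it is the whole neighbor. This proves (4.1) and part 1.

For part 2, suppose that the flipped block $B$ is positive at level $i$ and meets $T_{i+1}$. By nesting, it contains a positive block $B'$ of level $i+1$. Prefixes and suffixes of $B$ have nonnegative value, so
$$g_{i+1}(B')<g_i(B')\le g_i(B).$$
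This contradicts the choice of $B$. Hence $h=i$ on $B$, and $h<i$ at the two adjacent points. Similarly, a flipped negative block cannot contain a negative block of level $i-1$, so $h=i-1$ on it and $h\ge i$ at the adjacent points. In both cases, $B$ is a plateau and flipping it preserves nesting.

For part 3, fix any time and any $A\subseteq[b]$. Within each level-$i$ block, split $A\triangle T_i$ into maximal runs $P$. Each $P$ removes at most $e(P)$ of the boundaries of $T_i$, and creates $2-e(P)$ new boundaries inside its block. The new boundaries are all distinct. Therefore $c(A)-c(T_i)\ge\sum_P(1-e(P))$, and (4.1) gives
$$g_i(A)-g_i(T_i)=-\sum_P\mathrm{val}(P)\le\theta\,\big(c(A)-c(T_i)\big).\tag{4.2}$$
A move at level $i$ lowers $g_i(T_i)$ by its cost, and $T_i$ ends up empty. So $g_i(T_i)\le1$ is always the total cost of the remaining moves at level $i$. If $|F_i|\le r$, then $V_i$ is the gain of the initial $T_i$, which maximizes $g_i$ over all sets. Otherwise, apply (4.2) at a time when $c(T_i)=r$, so that $g_i(T_i)=V_i$. ∎

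### 4.2 The Tree of Moves

For a move $\phi$, write $I_\phi$ for its block, $\sigma_\phi$ for its sign, and $\tau_\phi$ for its cost. Let $H(\phi)$ be the height of $I_\phi$ just before the move.

Moves shift whole plateaus, so plateaus never split. The block of any later move therefore contains $I_\phi$ or is disjoint from it. Define the *parent* of $\phi$ to be the first later move whose block contains $I_\phi$. If there is none, its parent is an artificial root with $H=0$. This tree has three properties.

- The parent of $\phi$ has height $H(\phi)-\sigma_\phi$. The move $\phi$ has level $i$ exactly when these two heights are $i-1$ and $i$ in some order.
- Costs are nonincreasing along downward paths.
- The moves whose blocks contain a given bin form a path from the root.

A subset $Q$ of the moves forms a tree of its own, in which the parent of a node is its nearest proper ancestor in $Q\cup\{\text{root}\}$. Call $Q$ *consistent* if this parent has height $H(\phi)-\sigma_\phi$ for every $\phi\in Q$. Put $Q_i=Q\cap F_i$ and
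$$h_Q=\sum_{\phi\in Q}\sigma_\phi\mathbf 1_{I_\phi}.$$

**Lemma 4.2 (Restoring Moves).** If $Q$ is consistent, then $h_Q$ takes values in $\{0,\dots,m\}$, and
$$g_i(\{h_Q\ge i\})=\sum_{\phi\in Q_i}\tau_\phi,\qquad c(\{h_Q\ge i\})\le|Q_i|.$$

*Proof.* Fix a bin $x$. The heights along the path of moves in $Q$ containing $x$ form a walk in $\{0,\dots,m\}$, with steps $\pm1$, from $0$ to $h_Q(x)$. Counting its signed crossings between $i-1$ and $i$ gives
$$\mathbf 1[h_Q(x)\ge i]=\sum_{\phi\in Q_i}\sigma_\phi\mathbf 1_{I_\phi}(x).$$
Multiplying by $g_i(x)$ and summing gives the first claim. The right side has at most $2|Q_i|$ jumps, which gives the second. ∎

### 4.3 Pruning

For integers $k\ge0$, let $\lambda_k=\lambda+\lambda(1+1/r)^k$. These numbers satisfy
$$\sum_{j<k}(\lambda_j-\lambda)=r(\lambda_k-2\lambda).\tag{4.3}$$
For a set $X$ of moves, let $N_k(X)$ count its members of cost at least $\lambda_k$, and define
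$$\rho(X)=\min_{k\ge0}\big(k+N_k(X)\big).$$
This is the rank function of a nested transversal matroid, but we use only the formula. Adding moves or raising their costs cannot lower the rank.

**Lemma 4.3 (Rank).** Let $X,Y,Z\subseteq F_i$.

1. We have $\rho(X)\le M$.
2. If $\rho(X)=\rho(F_i)$ and all costs in $X$ are at least $\lambda$, then $\sum_{\phi\in X}\tau_\phi\ge V_i-2r\lambda+\lambda|X|$.
3. Suppose that $Z\subseteq Y$, that $X\subseteq Y\setminus Z$, and that $\phi$ is a costliest member of $Z$. If $\rho(X\cup\{\phi\})=\rho(X)$, then $\rho(Y\setminus Z)=\rho(Y)$.

*Proof.* (1) Let $k=\rho(X)$. Then $N_j(X)\ge k-j$ for all $j$, so for $1\le l\le k$ the $l$th largest cost is at least $\lambda_{k-l}$. The costs sum to at most $1$, so (4.3) gives $r\lambda((1+1/r)^k-1)\le1$. Hence $(1+1/r)^k\le16/\varepsilon$. Now use $\ln(1+1/r)\ge1/(r+\frac12)$.

(2) Let $k$ attain the minimum for $F_i$. Since $k+N_k(X)\ge\rho(X)=k+N_k(F_i)$, the set $X$ contains every move of $F_i$ with cost at least $\lambda_k$. These moves contribute at least
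$$\sum_{\phi\in F_i}\max(\tau_\phi-\lambda_k,0)\ge V_i-r\lambda_k$$
to $\sum_{\phi\in X}(\tau_\phi-\lambda)$.

For $j<k$, we also have $N_j(X)-N_k(X)\ge k-j$. So for $1\le l\le k$, the $l$th largest cost among the other members of $X$ is at least $\lambda_{k-l}$. By (4.3), the other members contribute at least $r(\lambda_k-2\lambda)$. Add the two contributions.

(3) Let $k$ attain the minimum for $X\cup\{\phi\}$. Equality of the ranks forces $\tau_\phi<\lambda_k$, and $k$ also attains the minimum for $X$. For $j<k$, it follows that
$$N_j(Y\setminus Z)-N_k(Y\setminus Z)\ge N_j(X)-N_k(X)\ge k-j.$$
Thus the minimum for $Y\setminus Z$ is attained at some $k'\ge k$. Since $N_{k'}(Z)=0$, adding $Z$ does not increase it. ∎

Call $\phi\in Q$ a *tip* if all its children in $Q$ have sign $-\sigma_\phi$. Every leaf is a tip. A tip has the same level as its children, and costs at least as much as each of them.

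> **Prune.** Start with the set $Q$ of moves of cost at least $\lambda_0$, and visit them in the order in which they were made. When visiting $\phi$, let $X$ be the set of other current members of $Q$ with the same level and sign. If $\phi$ is a tip and $\rho(X\cup\{\phi\})=\rho(X)$, delete $\phi$ and its children from $Q$.
>
> **Output** $\hat\kappa(p)=h_Q(\text{bin of }p)/m$.

**Lemma 4.4 (Pruning).** The final set $Q$ is consistent. At every level, $\rho(Q_i)=\rho(F_i)$ and $|Q_i|\le2M$.

*Proof.* The initial $Q$ is closed under taking ancestors, so it is consistent. It has the same ranks as the full set of moves. When a tip is deleted with its children, its grandchildren attach to its parent. That parent has the same height as the deleted children, so consistency is preserved. The ranks are preserved by Lemma 4.3(3).

**Surviving tips.** A deletion changes the children of only one surviving node, namely the parent of the visited move. This parent is the root or has not yet been visited. Hence a tip $\phi$ of the final $Q$ was already a tip when visited, and it failed the rank test. Since $Q$ only shrinks, Lemma 4.3(3) with $Z=\{\phi\}$ gives
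$$\rho(X\cup\{\phi\})\ge\rho(X)+1\tag{4.4}$$
for every set $X$ of other surviving moves with the level and sign of $\phi$.

**Counting excursions.** Fix $i$, and suppose that the final $Q_i$ has $t$ positive moves. For each such move $\psi$, its *excursion* consists of $\psi$ and the nodes reached from it by descending through nodes of height at least $i$. These excursions are disjoint, because the parent of every positive level-$i$ move has height $i-1$.

In each excursion, choose a node of maximum height, and among those one of minimum depth. This node is positive and has no positive child, so it is a tip. List the chosen tips as $\phi_1,\dots,\phi_t$, with heights $i_1\ge\dots\ge i_t\ge i$.

For $i\le l\le i_a$, let $\phi_a(l)$ be the first node of height $l$ on the path from the start of the $a$th excursion to $\phi_a$. This is a positive move at level $l$, and its cost is nonincreasing in $l$. Also $\phi_a(i_a)=\phi_a$. Put $X_0=\emptyset$ and
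$$X_a=\{\phi_1(i_a),\dots,\phi_a(i_a)\}.$$
The members of $X_a\setminus\{\phi_a\}$ cost at least as much as the corresponding members of $X_{a-1}$. By (4.4),
$$\rho(X_a)\ge\rho(X_a\setminus\{\phi_a\})+1\ge\rho(X_{a-1})+1.$$
Therefore $t\le\rho(X_t)\le M$.

For the negative moves in $Q_i$, take excursions through heights at most $i-1$ and choose nodes of minimum height. The same argument, with heights reflected, shows that there are at most $M$ of these. ∎

### 4.4 Putting It Together

A direct uniform convergence bound for $\mathcal M_s$ would cost an extra logarithm in the sample size. We avoid it because the term $\lambda|X|$ in Lemma 4.3(2) covers the sampling error of every additional interval.

*Proof of Theorem 2.2.* Lemmas 4.2 and 4.4 show that $\hat\kappa\in\mathcal M_s$ for $s=\lfloor2M\rfloor$.

**Sampling error.** We use the standard VC inequality [Tal94]: over a class of VC dimension $D$, all empirical probabilities are within $O(\sqrt{(D+\log(1/\delta'))/n})$ of the true ones, except with probability $\delta'$. For each $t\ge1$, apply it with $\delta'=\delta2^{-t-1}$ to the sets $A\times\{1\}$ and to the sets $A\times\{0,1\}$, where $A$ ranges over unions of at most $t$ intervals. With probability at least $1-\delta$, for all such $t,A$ and all $i$,
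$$|G_i(A)-\hat G_i(A)|\le O\left(\sqrt{\frac{t+\log(1/\delta)}n}\right)\le\lambda(t+r).\tag{4.5}$$
The last inequality holds if $n\ge C(r+\log(1/\delta))/\varepsilon^2$ for a large absolute constant $C$.

**Regret.** Let $A$ be a union of at most $r$ intervals. Replace each interval by the bins whose sample points it contains entirely. This loses sample points from at most $2r$ bins, each of mass at most $\lambda$. Lemma 4.1(3) then gives $V_i\ge\hat G_i(A)-2r\lambda$.

Let $\hat T_i=\{\hat\kappa\ge i/m\}$. By (4.5) and Lemmas 4.2–4.4,
$$G_i(\hat T_i)\ge\sum_{\phi\in Q_i}\tau_\phi-\lambda(|Q_i|+r)\ge V_i-3r\lambda\ge\hat G_i(A)-5r\lambda\ge G_i(A)-7r\lambda.$$
By Lemma 3.2, the error is at most $14r\lambda+1/m\le\varepsilon$.

**Running time.** There are $O(bm)=O(n)$ initial blocks and moves. Keep the blocks in a linked list for each level and in one common heap. Find parents using a search tree on the disjoint blocks of the moves that do not yet have one.

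For pruning, keep each node's children in two linked lists, one for each sign. For each level and sign, store the numbers $k+N_k$, for $0\le k\le M$, in a tree supporting range addition and minimum queries. Larger $k$ cannot attain the minimum. Each move is created once, and is visited and deleted at most once, at amortized cost $O(\log n)$. Finally, compute $h_Q$ by prefix sums. ∎

*Proof of Corollary 2.5.* By Theorem 2.2, the given distribution has a finitely valued $(n^{-2},\mathcal M_r)$-omnipredictor $\hat\kappa\in\mathcal M_s$. Let $V(v)$ be the maximum of $G_v(T)$ over all superlevel sets $T$ of $\hat\kappa$, including $\emptyset$ and $[0,1]$.

For $A\in\mathsf{thr}(\mathcal M_r)$, the piecewise linear function $G_v(A)-V(v)$ is at most $1/(2n^2)$ on $[0,1]$. It attains its maximum at an endpoint or a breakpoint, which is a fraction with some denominator $k\le n$. Its value there is a multiple of $1/(nk)$, so the maximum is at most $0$.

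Run PAV on the pairs $(\hat\kappa(p),y)$. It returns a nondecreasing $f$ that minimizes every loss in $\mathcal L^*$ over $\mathcal M_+$ [GSTT25, Theorem 7.6]. Thus $G_v(\{f\circ\hat\kappa\ge v\})\ge V(v)$ for $v\in(0,1]$. Since $f\circ\hat\kappa\in\mathcal M_s$, Lemma 3.1 completes the proof. ∎

## 5 A Matching Lower Bound

We build distributions on which each successive threshold forces new points into the superlevel set. By nesting, all of them remain there at threshold $1/2$.

Fix $t\ge1$ and put $\eta=1/(2t)$. Choose $2rt$ points in $[0,1]$ and group them into consecutive pairs. Assign each type $a\in[t]$ to $r$ pairs. In each pair, designate one point as a *bump* and the other as a *separator*, in either order.

A bump of type $a$ has mass $w_a=4^{a-t-2}/r$ and label mean $1-(a-1)\eta$. The bumps have total mass less than $1/12$. The separators have label $0$ and share the remaining mass equally, so each has mass $u\ge1/(2rt)$.

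**Lemma 5.1.** Let $\varepsilon\le4^{-t-2}/t$, and let $\hat\kappa$ be an $(\varepsilon,\mathcal M_r)$-omnipredictor for such a distribution. In $\{\hat\kappa\ge1/2\}$, bumps outnumber separators by at least
$$\tfrac9{16}\,r\big(t-\tfrac13\big)\ge\tfrac38\,rt.$$

*Proof.* Let $T^a=\{\hat\kappa\ge1-a\eta\}$, so that $T^1\subseteq\dots\subseteq T^t=\{\hat\kappa\ge1/2\}$. Let $x_j$ count the type-$j$ bumps in $T^t$, and let $z_a$ count the separators in $T^a$.

At $v=1-a\eta$, a type-$j$ bump has gain $w_j(a-j+1)\eta$, which is nonpositive for $j>a$. A separator has gain at most $-u/2$. The $r$ bumps of type $a$ form a set in $\mathsf{thr}(\mathcal M_r)$ with gain $rw_a\eta$. Apply Lemma 3.1, divide by $w_a\eta$, and use $\varepsilon/(2w_a\eta)\le r4^{-a}$. This gives
$$r-r4^{-a}\le\sum_{j\le a}x_j(a-j+1)4^{j-a}-\frac{u}{2w_a\eta}z_a.$$
Now sum over $a$. Since $\sum_{k\ge0}(k+1)4^{-k}=16/9$ and $u/(2w_t\eta)\ge8$,
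$$r\big(t-\tfrac13\big)\le\tfrac{16}9\sum_jx_j-8z_t\le\tfrac{16}9\Big(\sum_jx_j-z_t\Big).\qquad∎$$

*Proof of Theorem 2.3.* Take the largest $t$ with $\varepsilon\le4^{-t-2}/t$. As $\varepsilon\to0$, we have $t=(1-o(1))\ln(1/\varepsilon)/\ln4$, independently of $r$.

For part 1, put the bump first in every pair. An interval then contains at most one more bump than separators. Lemma 5.1 gives $s\ge\frac9{16}r(t-\frac13)$, and $9/(16\ln4)>0.4$.

For part 2, orient the pairs independently and uniformly at random. For a fixed set of points, the number of bumps minus the number of separators is a sum of at most $rt$ independent signs. By Hoeffding's inequality, it reaches $3rt/8$ with probability at most $e^{-9rt/128}$. For every orientation, some set in $\mathsf{thr}(\mathcal K')$ reaches this value. So $\mathsf{thr}(\mathcal K')$ has at least $e^{9rt/128}$ traces on the $2rt$ points. By Sauer's lemma, its VC dimension is $\Omega(rt)$. ∎

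*Proof of Corollary 2.4.* For the lower bound, put the bump first in every pair and take $t=\lfloor8s/(3r)\rfloor+1$. Then $3rt/8>s$, so Lemma 5.1 rules out error $4^{-t-2}/t=2^{-O(s/r)}$.

Theorem 2.2 gives error $16e^{-s/(2r+1)}$ whenever this is below $1$. Moreover, the constant $\bar y=\mathbb E[y]$ loses at most $\bar y(1-\bar y)\le1/4$ in gain against any set at any threshold, so it has error at most $1/2$. The smaller of these two bounds is $2^{-\Omega(s/r)}$. ∎

## 6 Classes With Proper Omnipredictors

The proof of the dichotomy has two steps. Proper omniprediction forces the thresholds to be closed under unions and intersections, as the upper sets of a partial order are in [JMZ19]. Translation invariance then leaves only two possibilities.

**Lemma 6.1.** Under the hypothesis of Theorem 2.6, the traces of $\mathsf{thr}(\mathcal K)$ on any nonempty finite set $X$ are closed under unions and intersections.

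*Proof.* Consider a distribution supported on $X$. There are finitely many traces. So for small enough $\varepsilon$, Lemma 3.1 shows that an omnipredictor in $\mathcal K$ supplies traces $T_{3/4}\subseteq T_{1/4}$ that exactly maximize $G_{3/4}$ and $G_{1/4}$ among all traces.

Let $A,B$ be traces. Set the label mean to $1$ on $A$, to $1/2$ on $B\setminus A$, and to $0$ elsewhere. Give the points of $A\setminus B$ unnormalized weight $1$, and all other points weight $4|X|$.

At $v=3/4$, the set $A$ is the unique best subset of $X$, so $T_{3/4}=A$. At $v=1/4$, the best subset is $A\cup B$. The trace $B$ falls short of it by at most $3|X|/4$, whereas an error on any heavy point costs at least $|X|$. Thus $T_{1/4}$ agrees with $A\cup B$ outside $A\setminus B$. It also contains $A$, so it equals $A\cup B$.

For intersections, use mean $1$ on $A\cap B$, mean $1/2$ on $A\setminus B$, and mean $0$ elsewhere. Put the light weights on $B\setminus A$. Now $T_{1/4}=A$, and $T_{3/4}$ agrees with $A\cap B$ outside $B\setminus A$. Since $T_{3/4}\subseteq A$, it equals $A\cap B$. ∎

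*Proof of Theorem 2.6.* Suppose that some $\kappa\in\mathcal K$ is not nondecreasing, and fix $x<x'$ in $[0,1]$. By subdividing an interval across which $\kappa$ drops, find $a<b$ with $b-a\le x'-x$ and $\kappa(a)>\kappa(b)$.

As in [GSTT25, Section 5], shifting the argument by $a$ and back, and then by $b-1$ and back, shows that $p\mapsto\kappa([p]_a^b)$ belongs to $\mathcal K$. One further shift gives a member of $\mathcal K$ with value $\kappa(a)$ at $x$ and value $\kappa(b)$ at $x'$. Hence some threshold contains $x$ and excludes $x'$. The identity gives a threshold that does the reverse.

On a finite set, Lemma 6.1 now gives every singleton by intersection, and every nonempty subset by union. The empty set is a threshold of the zero function, which belongs to $\mathcal K$. ∎

## 7 Omnipredictors of Small VC Dimension

To prove Theorem 2.7, we start with one good set for each level, as in [GT25]. We then make these sets nested in such a way that each new set depends on few of the original ones.

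**Theorem 7.1 (Local Nesting).** Let $S_1^0,\dots,S_m^0$ be sets, let $L\in\mathbb N$, and put $q=1+\lceil\log_2m\rceil L(L+1)$. There are sets $T_1\supseteq\dots\supseteq T_m$ with
$$G_i(T_i)\ge G_i(S_i^0)-\lceil\log_2m\rceil L2^{-L}.$$
Each $T_i$ is computed from at most $q$ of the original sets by a Boolean circuit of size $O(q^2)$.

We track dependence using a list of *opened* levels. A set is *public* if it is a Boolean combination of the original sets at opened levels. It is *$i$-private* if it may also use $S_i^0$. Opening $i$ makes every $i$-private set public.

The first lemma collects, in one public set, enough of what each level wants to discard.

**Lemma 7.2 (Collecting).** Let $D$ be public, and let $A_j\subseteq D$ be $j$-private for each $j$ in a nonempty set $W$ of levels. By opening at most $L$ levels, one can construct a public $N\subseteq D$ and $j$-private sets $B_j\subseteq N$ such that
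$$G_j(B_j)\le G_j(A_j)+2^{-L}\quad(j\in W),\qquad G_i(N)\le0\quad(i\ge\max W).$$

*Proof.* Start with $N=B_j=\emptyset$, and write $d_j=G_j(B_j)-G_j(A_j)$. We maintain $G_j(B_j)\le G_j(A_j\cap N)$, and ensure that all $d_j\le2^{-t}$ after round $t$. Both conditions hold for $t=0$.

In round $t=1,\dots,L$, do nothing if all $d_j\le2^{-t}$. Otherwise, open the lowest $k$ with $d_k>2^{-t}$ and put $P=A_k\setminus N$. For every level $j\ge k$,
$$G_j(P)\le G_k(P)=G_k(A_k)-G_k(A_k\cap N)\le-d_k<-2^{-t}.$$
Add $P$ to $N$. Then replace each $B_j$ by whichever of $B_j$, $B_j\cup P$ and $A_j\cap N$ has the least gain at level $j$. No $d_j$ increases, and those with $j\ge k$ fall by more than $2^{-t}$. This preserves both conditions.

Finally, $N$ is a disjoint union of pieces $P$, each with negative gain at every level $i\ge\max W$. ∎

The second lemma separates the higher levels from the lower ones by a single public set.

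**Lemma 7.3 (Splitting).** Let $W$ and $U$ be nonempty sets of levels, with all of $W$ below all of $U$. Let $R$ be public, and let $S_i\subseteq R$ be $i$-private for $i\in W\cup U$. By opening at most $L(L+1)$ levels, one can construct a public $T$ and $i$-private sets $S_i'$ such that
$$S_i'\subseteq T\subseteq S_j'\subseteq R\qquad(i\in U,\ j\in W),$$
and $G_i(S_i')\ge G_i(S_i)-L2^{-L}$ for all $i\in W\cup U$.

*Proof.* Start with $T=\emptyset$, with $S_i'=\emptyset$ for $i\in U$, and with $S_j'=S_j$ for $j\in W$. For $i\in U$, write $d_i=G_i(S_i)-G_i(S_i')$. We maintain the required inclusions. For $i\in U$, we also maintain $G_i(S_i')\ge G_i(S_i\cap T)$ and ensure that $d_i\le2^{-t}$ after round $t$.

In round $t=1,\dots,L$, do nothing if all $d_i\le2^{-t}$. Otherwise, open the highest $k\in U$ with $d_k>2^{-t}$ and put $D=S_k\setminus T$. Then $G_k(D)\ge d_k$.

Apply Lemma 7.2 to $D$ with $A_j=D\setminus S_j'$ for $j\in W$, and put $P=D\setminus N$. For $i\in U$ with $i\le k$,
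$$G_i(P)\ge G_i(D)\ge G_k(D)>2^{-t}.$$
Add $P$ to $T$ and update the private sets as follows.

- For $i\in U$, replace $S_i'$ by whichever of $S_i'$, $S_i'\cup P$ and $S_i\cap T$ has the greatest gain at level $i$. No $d_i$ increases, and those with $i\le k$ fall by more than $2^{-t}$.
- For $j\in W$, replace $S_j'$ by $(S_j'\cup D)\setminus B_j$. This contains the new $T$, because $B_j\subseteq N$ is disjoint from it. Its gain changes by $G_j(A_j)-G_j(B_j)\ge-2^{-L}$.

After $L$ rounds, each level in $U$ has lost at most $2^{-L}$, and each level in $W$ has lost at most $L2^{-L}$. Each round opens at most $L+1$ levels. ∎

*Proof of Theorem 7.1.* We recurse on a range of levels and a public region, starting with $[m]$ and $R=[0,1]$. For a single level, return its current set. Otherwise, divide the range into a lower half $W$ and an upper half $U$, and apply Lemma 7.3.

Recurse on $U$ with region $T$ and sets $S_i'$. Separately, recurse on $W$ with region $R\setminus T$ and sets $S_j'\setminus T$, and add $T$ to each set returned by this second call. Each call inherits its own copy of the list of opened levels. The resulting sets are nested. A level takes part in at most $\lceil\log_2m\rceil$ splits, which proves the bound on its gain.

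The set $T_i$ depends only on $S_i^0$ and the original sets opened in those splits, so on at most $q$ sets. Those splits contain $O(q)$ rounds in total, counting the rounds of Lemma 7.2. Each round uses $O(1)$ set operations for each of the at most $q$ relevant levels. This gives a circuit of size $O(q^2)$. ∎

*Proof of Theorem 2.7.* Take $m=\lceil2/\varepsilon\rceil$, and choose $L=O(\log(2/\varepsilon))$ with $\lceil\log_2m\rceil L2^{-L}\le\varepsilon/8$. Let $\mathcal D$ be the family of sets computed from at most $q$ members of $\mathsf{thr}(\mathcal K)$ by circuits of the size in Theorem 7.1. Let $\mathcal K'$ consist of all functions whose superlevel sets lie in $\mathcal D$. Then $\mathcal K'\supseteq\mathcal K$. The class $\mathcal K'$ is valid because $\mathcal D$ contains $\emptyset$ and $[0,1]$ and is closed under preimages by the maps $p\mapsto[p+a]_0^1$.

Given $J$, choose each $S_i^0\in\mathsf{thr}(\mathcal K)$ within $\varepsilon/8$ of the supremum of $G_i$. Theorem 7.1 and Lemma 3.2 give an $(\varepsilon,\mathcal K)$-omnipredictor in $\mathcal K'$.

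There are $2^{O(q^2\log q)}$ circuits. By Sauer's lemma, $\mathcal D$ has at most $2^{O(q^2\log q)}(en/d)^{dq}$ traces on $n\ge d$ points. This can reach $2^n$ only if $n=O((d+q)q\log q)$. ∎
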